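# A Factor-2 Guarantee with Tight Leading Constant √2 for Index Policies in Poisson Inventory Systems with Any Number of Suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-review inventory system with unit Poisson demand, $n+1$ suppliers with deterministic lead times, linear costs, and no fixed ordering costs. For every $n$ and all parameter values, the best index policy (the multi-supplier form of the dual-index policy) costs at most twice the unrestricted optimum OPT. It also costs at most $\sqrt2\,\mathrm{OPT}+nh$, where $h$ is the holding-cost rate of one unit, and the coefficient $\sqrt2$ cannot be lowered. Both bounds hold with backlogging, and with lost sales if losing a sale is counted as the fastest supplier. For compound Poisson demand and two suppliers, with customer orders not split between them, we prove the factor $2$ and, for order sizes at most $B$, the bound $\sqrt2\,\mathrm{OPT}+3Bh$. These two bounds also hold for ordinary base stock in the single-supplier lost-sales system with compound Poisson demand.

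## 1. Introduction

We bound the cost of a standard sourcing rule against the optimum in continuous-review systems where faster suppliers charge more. With unit Poisson demand, deterministic lead times, and linear costs, the best index policy is within a factor $2$ of optimal however many suppliers there are. To our knowledge, no constant factor independent of the number of suppliers was known for this policy family.

An index policy keeps one inventory position for each supplier. That position is net inventory plus the outstanding units due within the supplier's lead time. Each demand is replaced from the fastest supplier whose position has fallen below its target. With two suppliers this is the dual-index policy of Moinzadeh and Schmidt (1991).

Let there be $n+1$ suppliers, holding-cost rate $h$, and backlog-cost rate $b$. Write $C^\star$ for the infimum cost of index policies and OPT for the infimum over all nonanticipative policies. Our main result is

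$$
C^\star\le\min\Big\{2\,\mathrm{OPT},\ \ \sqrt2\,\mathrm{OPT}+n\,\frac{hb}{h+b}\Big\}. \tag{1}
$$

The additive term is less than the cost of holding one unit for each additional supplier. It does not depend on the demand rate, lead times, or prices. The coefficient $\sqrt2$ is tight already for two suppliers.

Our starting point is Hu (2026), who proved the tight factor $\sqrt2$ for base stock with one supplier, unit Poisson demand, and lost sales. A lost sale acts like a purchase from an instantaneous supplier, so that system is the simplest multi-supplier system. Inequality (1) shows that the same leading constant governs every number of suppliers. For $n=1$ we show that it also survives bounded batch demand, and that the factor $2$ holds for every batch distribution with finite mean.

We do not remove the additive term, so in Hu's own model his theorem remains the sharper one. The best purely multiplicative factor in our model lies between $\sqrt2$ and $2$.

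The difficulty is that an optimal policy may use the due date of every outstanding unit. We fix one future date and follow the net inventory projected for that date. Demand spreads its distribution. Orders from faster suppliers can lift the low outcomes, but only at the average rate at which the policy buys from them. This limits how concentrated any policy's inventory can be.

Under an index policy, inventory is described by a demand path conditioned to stay below a sequence of caps. At each intermediate time we keep only the lowest-demand outcomes, with total mass equal to the probability of the conditioning event. The caps never remove any of this mass, so it can be compared directly with the competing policy. Roughly, it evolves as if only half of the index policy's fast orders reduced dispersion. Scaling the competitor's fluctuations by $\sqrt2$ doubles their variance and makes up the other half.

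## 2. Literature Review

**Multiple suppliers and index policies.** In periodic review, order-up-to rules are optimal for two suppliers whose lead times differ by one period (Fukuda 1964). This fails for larger differences (Whittemore and Saunders 1977) and for three delivery modes (Feng et al. 2006). Veeraraghavan and Scheller-Wolf (2008) study the periodic-review dual-index policy. In continuous review, Moinzadeh and Schmidt (1991) and Song and Zipkin (2009) obtain the product-form distributions that we use. With batch demand and one cap, the product form is that of Kaufman (1981).

**Approximation guarantees.** Table 1 lists the closest results. Corollary 1 lowers the general asymptotic dual-sourcing factor of Tong and Xu (2026) from $1.5996$ to $\sqrt2$, using the dual-index policy alone. Their smaller factor for large backlog costs also uses tailored base-surge policies. Levi et al. (2008) obtain a factor $2$ for periodic-review lost sales with a cost-balancing policy.

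*Table 1. Closest guarantees without fixed ordering costs.*

| Result | Setting | Policy | Guarantee |
|---|---|---|---|
| Xin (2022) | Unit Poisson, two suppliers | Better of dual index and base-surge | Asymptotic $1.79$ |
| Tong and Xu (2026) | Same | Same | Asymptotic $1.5996$, or $1.249$ for large $b$ |
| arXiv:2612.43377 | Periodic review, two suppliers | Capped base-surge or dual index | $e/(e-1)$ |
| Hu (2026) | Unit Poisson, one supplier, lost sales | Base stock | Tight $\sqrt2$ |
| Theorem 1 | Unit Poisson, any $n$ | Index | $2$, and $\sqrt2$ plus at most $nh$ |
| Theorem 2 | Compound Poisson, $n=1$ | Index, or base stock under lost sales | $2$, and $\sqrt2$ plus at most $3Bh$ for sizes $\le B$ |

**Lower bounds.** Xin and Goldberg (2018) bound the dual-sourcing optimum by averaging over the pipeline. Tong and Xu (2026) impose mean-inventory constraints at intermediate dates of a lead-time window and derive a convex-order recursion in a Brownian limit. Proposition 1 is a finite-parameter, multi-supplier form of that idea. The new step is the comparison with index policies in Sections 4.4 and 4.5.

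## 3. Model and Policies

### 3.1 System and Admissible Policies

Customers requesting $z\in\{1,2,\dots\}$ units arrive in independent Poisson streams of rates $\nu_z$, with $0<\sum_z z\nu_z<\infty$. Cumulative demand is $D(t)$. Demand is *unit* if only $\nu_1$ is positive.

Suppliers $0,\dots,n$, with $n\ge1$, have lead times and unit prices

$$
L_0>L_1>\dots>L_n\ge0,\qquad 0=c_0\le c_1\le\dots\le c_n .
$$

Prices are thus premiums over the slowest supplier. Let $X(t)$ be net inventory and $Q_i(t)$ the cumulative quantity ordered from supplier $i$. With $G(x)=hx^++bx^-$ and $h,b>0$,

$$
C(\pi)=\limsup_{t\to\infty}\frac1t\,\mathbb E\Big[\int_0^tG(X(s))\,ds+\sum_ic_iQ_i(t)\Big],\qquad \mathrm{OPT}=\inf_\pi C(\pi).
$$

An admissible policy may use the past and independent randomization. It cannot cancel orders or discard stock. The initial stock and pipeline are independent of future demand, and they and each $Q_i(t)$ have finite means. An order at a demand epoch is placed after the demand is seen.

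In the *lost-sales version*, $L_n=0$, $X\ge0$, and $Q_n$ counts lost units at penalty $c_n$. We allow a policy to decline any part of a request, which can only lower OPT. Put $\bar h=hb/(h+b)$ with backlogging and $\bar h=h$ with lost sales.

### 3.2 Normalized Parameters

Rescale time so that $\sum_z z\nu_z=1$. This multiplies lead times and prices by the mean demand rate and leaves $h$, $b$, and average costs unchanged. Define

$$
T=L_0,\qquad t_i=L_0-L_i\quad(0\le i\le n),\qquad t_{n+1}=T .
$$

We call $[t_{i-1},t_i]$ *stage $i$*. An order placed with supplier $i$ at time $t$ arrives by time $T$ exactly when $t\le t_i$.

### 3.3 Replenishment Rules

Let $Y_i$ be net inventory plus the outstanding units due within $L_i$. An *index policy* has integer levels $S_i\le S_0$, where $S_i=-\infty$ is allowed for $i\ge1$. It starts with net inventory $S_0$ and nothing on order.

After subtracting a request for $z$ units, it orders $z$ units from the fastest supplier $i$ with $Y_i<S_i$. This maintains $Y_0=S_0$ and $Y_i\ge S_i$. A request is never split between suppliers. Under lost sales we require $S_n=0$. We call $u_i=S_0-S_i$ the *caps*.

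### 3.4 Exact Index-Policy Costs

**Lemma 1 (Product Form).** *Let $\mathbb Q$ be the law of $D$ on $[0,T]$ conditioned on $D(t_i)\le u_i$ for $i=1,\dots,n$. The index policy's total order rate $f_i$ from suppliers $i,\dots,n$ and its cost $C$ are*

$$
f_i=1-\frac{\mathbb E_{\mathbb Q}[D(t_i)-D(t_{i-1})]}{t_i-t_{i-1}},\qquad
C=\mathbb E_{\mathbb Q}\,G(S_0-D(T))+\sum_{i=1}^n(c_i-c_{i-1})f_i. \tag{2}
$$

Appendix A gives a short proof of this version of the known product form.

## 4. Main Results

### 4.1 Main Theorems

**Theorem 1 (Any Number of Suppliers).** *With unit Poisson demand, under backlogging or lost sales,*

$$
C^\star\le2\,\mathrm{OPT}\qquad\text{and}\qquad C^\star\le\sqrt2\,\mathrm{OPT}+n\bar h .
$$

*For any fixed $h$ and $b$, and also under lost sales, there are instances with $n=1$ along which $\mathrm{OPT}\to\infty$ and $C^\star/\mathrm{OPT}\to\sqrt2$.*

**Theorem 2 (Compound Poisson Demand).** *Let $n=1$. Then $C^\star\le2\,\mathrm{OPT}$. If no request exceeds $B$ units, then also $C^\star\le\sqrt2\,\mathrm{OPT}+3B\bar h$. Under lost sales, both bounds hold for the best ordinary base-stock policy, which fills as much of each request as stock allows and reorders what it sells.*

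**Corollary 1 (Large Dual-Sourcing Systems).** *Let $n=1$, let demand be unit Poisson, and fix $h$ and $b$. If the normalized parameters $L_0-L_1$ and $c_1$ tend to infinity at any relative rates, then $\limsup C^\star/\mathrm{OPT}\le\sqrt2$.*

The corollary includes the proportional-growth regime of Xin (2022). It also includes a growing demand rate with all other primitives fixed and $c_1>0$.

### 4.2 Proof Structure

Fix a competing policy and a factor $\rho\in\{2,\sqrt2\}$.

1. *Bound the competitor's dispersion.* Section 4.3 derives a recursion that involves only its average order rates.
2. *Match the order rates.* Section 4.4 constructs a mixture of index policies that uses the faster suppliers at most $\rho$ times as much. These rates force a decay bound on its distribution.
3. *Compare dispersions.* Section 4.5 uses the decay bound to carry a comparison through each stage.

Section 4.6 converts the comparison into costs, and Section 4.7 proves tightness.

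### 4.3 A Lower Bound from One Delivery Date

**Dispersion curves.** For an integrable $V$ with quantile function $q_V$, define

$$
\Lambda_V(p)=\int_{1-p}^1\big(q_V(v)-\mathbb EV\big)\,dv,\qquad0\le p\le1 .
$$

This is a centered Lorenz curve (see Shaked and Shanthikumar 2007, Chapter 3). We use three elementary facts.

- **(D1)** $\Lambda_V$ is continuous, concave, and zero at $0$ and $1$. For every event $A$, $\mathbb E[(V-\mathbb EV)\mathbf 1_A]\le\Lambda_V(\mathbb P(A))$.
- **(D2)** $\mathbb E(V-\mathbb EV+x)^+=\max_p\{\Lambda_V(p)+px\}$. Since $G(x)=(h+b)x^+-bx$, conjugacy gives $\min_y\mathbb EG(V+y)=(h+b)\Lambda_V\big(b/(h+b)\big)$.
- **(D3)** If $q_V-q_{V'}$ takes values in an interval of length $d$, then $|\Lambda_V(p)-\Lambda_{V'}(p)|\le d\,p(1-p)$. The same then holds for $-V$ and $-V'$.

For (D3), integrate $q_V-q_{V'}$ against $\mathbf 1\{v>1-p\}-p$. The positive and negative parts of this weight each have mass $p(1-p)$.

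**Projected inventory.** Fix an admissible policy $\pi$ of finite cost and a horizon $\Theta>0$. Let $\tau$ be uniform on $[0,\Theta]$ and independent of everything else. For $0\le t\le T$, let $Z_t$ be net inventory at time $\tau+t$ plus the units then outstanding that are due by $\tau+T$. Thus $Z_T=X(\tau+T)$.

Set $\ell_{n+1}=0$ and

$$
\ell_i=\sum_{j=i}^n\frac{1+\mathbb EQ_j(\Theta+T)}{\Theta}>0\quad(1\le i\le n),\qquad
J_\Theta=\mathbb EG(Z_T)+\sum_{i=1}^n(c_i-c_{i-1})\ell_i .
$$

Then $\Theta J_\Theta$ is at most the expected cost through time $\Theta+T$ plus $\sum_jc_j$. Hence

$$
\limsup_{\Theta\to\infty}J_\Theta\le C(\pi). \tag{3}
$$

For $\gamma\ge0$, call a random variable $W$ *$\gamma$-dominated at time $t$* if

$$
\Lambda_{-W}(p)\le\rho\Lambda_{Z_t}(p)+\gamma p(1-p)\quad\text{for all }p. \tag{4}
$$

The right side is concave and continuous. By (D2) and conjugacy, (4) is therefore equivalent to $\mathbb E(\mathbb EW-W+x)^+\le K_t(x)$ for all $x$, where

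$$
K_t(x)=\max_{0\le p\le1}\{\rho\Lambda_{Z_t}(p)+\gamma p(1-p)+px\}.
$$

The function $K_t$ is convex, nondecreasing, and $1$-Lipschitz.

**Proposition 1 (Dispersion Recursion).** *For $s<t$ in stage $i\le n+1$ and $\delta=t-s$,*

$$
K_t(x)\ge\max\Big\{x^+,\ \mathbb EK_s\big(x+\rho[(1-\ell_i)\delta-D(\delta)]\big)\Big\}. \tag{5}
$$

*Proof.* The choices $p=0$ and $p=1$ give $K_t(x)\ge x^+$.

Let $D'$ be the demand in $(\tau+s,\tau+t]$. It is independent of $Z_s$ and distributed as $D(\delta)$. We have $Z_t=Z_s-D'+R$, where $R\ge0$ counts the units ordered from suppliers $j\ge i$ in that interval. Averaging over $\tau$ gives $\mathbb ER\le\ell_i\delta$. With $\xi=(1-\ell_i)\delta-D'$, it follows that

$$
Z_t-\mathbb EZ_t\ge Z_s-\mathbb EZ_s+\xi .
$$

Let $p(\xi)$ attain the maximum defining $K_s(x+\rho\xi)$, and put $\bar p=\mathbb Ep(\xi)$. Write $Z_s=q_{Z_s}(U)$ with $U$ uniform and independent of $\xi$. The event $\{U>1-p(\xi)\}$ has probability $\bar p$, so (D1) gives

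$$
\Lambda_{Z_t}(\bar p)\ge\mathbb E\big[\Lambda_{Z_s}(p(\xi))+p(\xi)\,\xi\big].
$$

Jensen's inequality gives $\bar p(1-\bar p)\ge\mathbb E[p(\xi)(1-p(\xi))]$. Using $\bar p$ in the definition of $K_t(x)$ proves (5). ∎

### 4.4 Matching the Order Rates

Allow real caps $u_i\in[0,\infty]$ and define

$$
\psi_i(k)=\min\{1,(u_i+1-k)^+\},\qquad \Psi=\prod_{i=1}^n\psi_i(D(t_i)),\qquad M=\mathbb E\Psi>0 .
$$

Let $\mathbb Q$ have density $\Psi/M$. If the caps are independently rounded to adjacent integers without changing their means, then $\Psi$ is the probability that the demand path respects the rounded caps. Thus $\mathbb Q$ is a finite mixture of the laws in Lemma 1. The quantities in (2) are the corresponding weighted averages over index policies.

**Lemma 2 (Rate Matching).** *For any $1\ge f_1^\ast\ge\dots\ge f_n^\ast>0$, there are real caps with $f_i=f_i^\ast$ for all $i$. These caps have $u_n<\infty$.*

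*Proof.* Put $r_i=f_i-f_{i+1}$ with $f_{n+1}=0$, and define $r_i^\ast$ likewise. By dominated convergence, $r$ is a continuous function of $v\in[0,1]^n$, where $v_i=u_i/(1+u_i)$. Brouwer's theorem gives a fixed point of

$$
v_i\mapsto\min\{1,(v_i+r_i(v)-r_i^\ast)^+\}.
$$

At this point, $0<v_i<1$ gives $r_i=r_i^\ast$. If $v_i=1$, supplier $i$ is unused, so $0=r_i\ge r_i^\ast$ and equality holds again. If $v_i=0$, then $r_i\le r_i^\ast$.

Any zero cap forces $\sum_jr_j=f_1=1\ge\sum_jr_j^\ast$. Hence $r=r^\ast$ in every case. Finally, $r_n>0$ requires $u_n<\infty$. ∎

From now on, choose the caps so that

$$
f_i=\min\{1,\rho\ell_i\},\qquad i=1,\dots,n. \tag{6}
$$

**The lowest-demand outcomes.** For $t$ in stage $i$, define

$$
P_t(w)=\mathbb E\Big[\mathbf 1\{D(t)\le w\}\prod_{1\le j<i}\psi_j(D(t_j))\Big],\qquad F_t(w)=\min\{1,P_t(w)/M\}.
$$

Within a stage, $P_t(w)=\mathbb EP_s(w-D(t-s))$.

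At time $t_i$ there are two versions of $P$, one for each adjacent stage, but they give the same $F$. Indeed, they agree for $w<\lfloor u_i\rfloor+1$. For all other $w$, both are at least $\mathbb E\prod_{j\le i}\psi_j(D(t_j))\ge M$.

For $t\le t_n$, the function $F_t$ is a distribution function on $[0,\lceil u_n\rceil]$. The last one, $F_{t_n}$, is the distribution function of $D(t_n)$ under $\mathbb Q$.

**Lemma 3 (Decay from Order Rates).** *Suppose demand is unit or $n=1$. For $t$ in stage $i\le n$,*

$$
P_t(w)\le M\quad\Longrightarrow\quad\sum_zz\nu_zP_t(w-z)\le(1-f_i)P_t(w). \tag{7}
$$

*Proof.* The case $w<0$ is trivial. We may assume $t>t_{i-1}$, since $P_t(w)$ is continuous and nonincreasing in $t$ within the stage.

Let $g$ be the mass function of $P_t$, and put $\hat g(k)=\sum_zz\nu_zg(k-z)$. We claim that $\hat g=\kappa g$ for a nondecreasing function $\kappa$.

- If $n=1$, the compound Poisson identity $kg(k)=t\hat g(k)$ gives $\kappa(k)=k/t$.
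- If demand is unit, $g$ arises from a point mass by Poisson convolutions and multiplications by the log-concave sequences $\psi_j$. Both operations preserve log-concavity, and $g(k)>0$ for all $k\ge0$. Hence $\kappa(k)=g(k-1)/g(k)$ is nondecreasing.

Let $\chi(k)=\mathbb E\prod_{j\ge i}\psi_j(k+D(t_j)-D(t))\in[0,1]$, so that $M=\sum_kg(k)\chi(k)$. A Poisson count $N$ satisfies $\mathbb E[N\varphi(N)]=\mathbb EN\cdot\mathbb E\varphi(N+1)$. Applying this to the number of size-$z$ customers in stage $i$, and using (2), gives

$$
(1-f_i)M=\sum_zz\nu_z\sum_kg(k)\chi(k+z)=\sum_k\kappa(k)g(k)\chi(k).
$$

Put $m=\lfloor w\rfloor$, $P=P_t(w)>0$, and $\hat P=\sum_{k\le m}\hat g(k)\le\kappa(m)P$. Every term of

$$
\sum_kg(k)\big[\chi(k)-\mathbf 1\{k\le m\}\big]\big[\kappa(k)-\kappa(m)\big]
$$

is nonnegative. Since $P\le M$, we obtain

$$
(1-f_i)M\ge\hat P+\kappa(m)(M-P)\ge M\hat P/P .
$$

This is (7). ∎

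### 4.5 Comparing Dispersions

The next lemma carries domination through one stage. Its first condition limits how fast the mean moves. Its second limits what the competitor's larger jumps can remove.

**Lemma 4 (Stage Comparison).** *Consider a stage $i\le n$ with $f_i=\rho\ell_i$. Let $H_t\ge0$ be uniformly bounded functions that vanish on $(-\infty,0)$ and satisfy $H_t(w)=\mathbb EH_s(w-D(t-s))$ within the stage. Suppose $\min\{1,H_t\}$ is the distribution function of a variable $W_t$ taking values in a fixed bounded interval.*

*Suppose also that there are $\alpha,\beta\ge0$ with $\alpha+\beta\le\rho-f_i$ such that, whenever $H_t(w)<1$,*

$$
\sum_z\nu_z\int_0^zH_t(w-a)\,da\le\alpha,\qquad
\sum_z\nu_z\int_z^{\rho z}H_t(w-a)\,da\le\beta H_t(w). \tag{8}
$$

*If $W_{t_{i-1}}$ is $\gamma$-dominated at time $t_{i-1}$, then $W_{t_i}$ is $\gamma$-dominated at time $t_i$.*

The proof is in Appendix B.

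**Where $\sqrt2$ enters.** For $y\ge0$,

$$
\sqrt2\,y-1+e^{-\sqrt2\,y}\ge y(1-e^{-y}). \tag{9}
$$

The difference of the two sides and its derivative vanish at zero. Its second derivative is

$$
e^{-y}\big[2e^{-(\sqrt2-1)y}-2+y\big]\ge(3-2\sqrt2)\,ye^{-y}\ge0 .
$$

For $0<f_i<1$, define $\theta_i>0$ by $\sum_zz\nu_z(1-e^{-\theta_iz})=f_i$. Suppose that

$$
H_t(w-a)\le e^{-\theta_ia}H_t(w)\quad\text{whenever }a\ge0\text{ and }H_t(w)<1. \tag{10}
$$

Then (8) holds at $\rho=\sqrt2$ with $\alpha=\sum_z\nu_z\int_0^ze^{-\theta_ia}da$ and $\beta=\sum_z\nu_z\int_z^{\sqrt2z}e^{-\theta_ia}da$. Applying (9) at $y=\theta_iz$ and summing over $z$ gives $\alpha+\beta\le\sqrt2-f_i$, as Lemma 4 requires.

**Proposition 2 (Dispersion Comparison).** *Let $W$ have the law of $D(T)$ under $\mathbb Q$. Then $W$ is $\gamma$-dominated at time $T$ in each of these cases:*

1. *$(\rho,\gamma)=(2,0)$, if demand is unit or $n=1$.*
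2. *$(\rho,\gamma)=(\sqrt2,n)$, if demand is unit.*
3. *$(\rho,\gamma)=(\sqrt2,3B)$, if $n=1$ and no request exceeds $B$.*

*Proof.* It suffices to prove that $F_{t_n}$ is $\gamma$-dominated at time $t_n$. The remaining stage adds independent demand $D(L_n)$. With $\xi=L_n-D(L_n)$, which has mean zero, convexity and (5) give

$$
\mathbb EK_{t_n}(x+\xi)\le\mathbb EK_{t_n}(x+\rho\xi)\le K_T(x).
$$

Let $i_0\ge0$ be the number of initial stages with $f_i=1$. By (2), $D(t_{i_0})=0$ under $\mathbb Q$, so $M\le P_{t_{i_0}}(0)$. Thus $F_{t_{i_0}}$ is a point mass at zero and is $0$-dominated. In every stage $i_0<i\le n$ we have $0<f_i=\rho\ell_i<1$.

*Case 1.* Take $H_t=P_t/M$. Since $H_t$ is nondecreasing, (8) holds with $\alpha=1$ and, by Lemma 3, with $\beta=1-f_i$. The distribution $F$ does not change at stage boundaries, so Lemma 4 applies successively.

*Case 2.* Here $e^{-\theta_i}=1-f_i$, and $\theta_i$ is nonincreasing in $i$. Put $\theta_{n+1}=0$. In stage $i$, interpolate exponentially between integers:

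$$
H_t(w)=e^{\theta_i(w-\lfloor w\rfloor)}P_t(w)/M .
$$

Integer shifts preserve fractional parts, so $H_t(w)=\mathbb EH_s(w-D(t-s))$. By Lemma 3, the function $e^{-\theta_iw}H_t(w)$ is nondecreasing on the half-line $\{P_t\le M\}$. Outside that half-line, $H_t>1$. Hence $\min\{1,H_t\}$ is a distribution function, (10) holds, and Lemma 4 applies. The first such distribution is the point mass at zero.

At time $t_i$ we pass from $F^{\theta_i}$ to $F^{\theta_{i+1}}$, where

$$
F^\theta(w)=\min\{1,e^{\theta(w-\lfloor w\rfloor)}F_{t_i}(w)\}.
$$

These functions agree at integers and satisfy

$$
F^{\theta_{i+1}}(w)\le F^{\theta_i}(w)\le F_{t_i}(w+1)\le F^{\theta_{i+1}}(w+1).
$$

Their quantiles therefore differ by an amount in $[0,1]$. By (D3), each switch increases $\gamma$ by at most one. After at most $n$ switches we reach $F_{t_n}$.

*Case 3.* Assume $f=f_1<1$, and write $\theta=\theta_1$ and $M'=e^{-\theta B}M$. Define

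$$
\tilde P_t(w)=\frac\theta f\sum_zz\nu_z\int_0^ze^{-\theta(z-a)}P_t(w-a)\,da,\qquad H_t=\tilde P_t/M' .
$$

By the definition of $\theta$, the kernel has total mass one. Thus $\tilde P_t$ is the distribution function of $D(t)$ plus an independent variable in $[0,B]$. Differentiation gives, for almost every $w$,

$$
\tilde P_t'(w)-\theta\tilde P_t(w)=\frac\theta f\Big[\sum_zz\nu_z\big(P_t(w)-P_t(w-z)\big)-fP_t(w)\Big]. \tag{11}
$$

If $P_t(w)\le M$, the right side is nonnegative by Lemma 3. Suppose instead that $P_t(w)>M$ and $\tilde P_t(w)\le M'$. Monotonicity of $P_t$ gives $f\tilde P_t(w)\ge\sum_zz\nu_z(1-e^{-\theta z})P_t(w-z)$. Since $1-e^{-\theta z}\le1-e^{-\theta B}$,

$$
\sum_zz\nu_z\big(P_t(w)-P_t(w-z)\big)\ge\frac{f\,[P_t(w)-\tilde P_t(w)]}{1-e^{-\theta B}}\ge fP_t(w).
$$

So $e^{-\theta w}\tilde P_t(w)$ is nondecreasing on both half-lines $\{P_t\le M\}$ and $\{\tilde P_t\le M'\}$. In particular, (10) holds. The initial variable $W_0$ lies in $[0,B]$ and is $B$-dominated by (D3). Lemma 4 shows that $W_{t_1}$ is $B$-dominated at time $t_1$.

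For $0<v<1$, let $q$ and $\tilde q$ be the $v$-quantiles of $F_{t_1}$ and $W_{t_1}$. Since $\tilde P_{t_1}(q+B)\ge P_{t_1}(q)\ge vM'$, we have $\tilde q\le q+B$. For $w<q$,

$$
\tilde P_{t_1}(w-B)\le e^{-\theta B}\tilde P_{t_1}(w)\le e^{-\theta B}P_{t_1}(w)<vM',
$$

so $\tilde q\ge q-B$. By (D3), $F_{t_1}$ is $3B$-dominated. ∎

### 4.6 From Dispersion to Cost

*Proof of the upper bounds in Theorems 1 and 2.* By (6), the mixture pays at most $\rho\sum_i(c_i-c_{i-1})\ell_i$ in premiums.

With backlogging, apply Proposition 2 and (D2) at $p=b/(h+b)$:

$$
\min_{S_0}\mathbb EG(S_0-W)\le\rho\,\mathbb EG(Z_T)+\gamma\bar h .
$$

The minimum is attained at an integer because $W$ is integer-valued.

With lost sales, let $w^\ast$ be the largest value of $W$. Since $Z_T\ge0$, we have $\Lambda_{Z_T}(p)\le(1-p)\mathbb EZ_T$. Dividing (4) by $1-p$ and letting $p\uparrow1$ gives

$$
w^\ast-\mathbb EW\le\rho\,\mathbb EZ_T+\gamma .
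$$

In each policy of the mixture, replace the last cap by its minimum with $w^\ast$. This leaves its conditioned law unchanged. Set its $S_0$ equal to that cap, so that $S_n=0$. The average holding cost is then at most $h(w^\ast-\mathbb EW)$.

In both versions, the average cost of the index policies in the mixture is at most $\rho J_\Theta+\gamma\bar h$, and hence so is $C^\star$. Let $\Theta\to\infty$, use (3), and take the infimum over $\pi$.

It remains to treat ordinary base stock. Let $A(t)$ and $A'(t)$ be the cumulative sales of base stock and of the index policy, with the same level $S$ and the same demand. Both are zero at negative times. At a request of size $z$,

$$
A(t)=\min\{A(t-)+z,\ S+A(t-L_0)\},
$$

while $A'$ satisfies this relation with "$\le$". Induction over requests gives $A\ge A'$. Under either rule, expected cost through time $t$ equals $(hS+c_1)t$ minus $(hL_0+c_1)$ times expected sales, up to a bounded term. Base stock is therefore no more expensive. ∎

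### 4.7 Tightness of the Leading Constant

Hu (2026, Theorem 1 and its proof) gives the required sequence under lost sales. We adapt that example to backlogging.

Let $n=1$ and let demand be unit. We first record one observation about a cap $u$. **If $t_1\to\infty$ and $\liminf u/t_1\ge1$, the inventory cost tends to infinity.** Indeed, the mode of $D(t_1)$ under $\mathbb Q$ is $k=\min\{u,\lfloor t_1\rfloor\}$. The ratios $(k-j)/t_1$ of successive probabilities below it tend to one for each fixed $j$. The largest atom of net inventory therefore tends to zero.

*Proof of tightness in Theorem 1.* Take $L_1=0$ and put $\eta=b\log(1+h/b)$. By (D2), an exponential variable $E_\theta$ of rate $\theta$ has $\min_y\mathbb EG(E_\theta+y)=\eta/\theta$. Below, $O(1)$ terms depend only on $h$ and $b$.

Order single units from supplier $0$ at evenly spaced times with rate $r=(1-e^{-\theta})/\theta$. Use supplier $1$ to keep net inventory at or above a fixed level. The excess over that level is a D/M/1 queue, whose time-average tail is $re^{-\theta(k-1)}$ for $k\ge1$ (see Tong and Xu 2026, equation (2)). This is the law of $\lfloor E_\theta+U\rfloor$ with $U$ uniform on $[0,1]$.

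The fast-order rate is $1-r\le\theta/2$. For every $L_0$, therefore,

$$
\mathrm{OPT}\le\min_\theta\{\eta/\theta+c_1\theta/2\}+O(1)=\sqrt{2\eta c_1}+O(1).
$$

Now let $L_0\to\infty$ along index policies of bounded cost. By the observation, we may pass to a subsequence with $u/L_0\to e^{-\theta}$ for some $\theta\in(0,\infty]$. Successive probabilities of $u-D(L_0)$ under $\mathbb Q$ have ratios $(u-j)/L_0$. This variable therefore converges in law and in mean to $\lfloor E_\theta\rfloor$, and $f_1\to f=1-e^{-\theta}$. Since $1/\theta\ge1/f-1$,

$$
\liminf_{L_0\to\infty}C^\star\ge\inf_{f>0}\{\eta/f+c_1f\}-O(1)=2\sqrt{\eta c_1}-O(1).
$$

Let $c_1\to\infty$, with $L_0$ large enough for each $c_1$. Together with the upper bounds, this gives $\mathrm{OPT}\to\infty$ and $C^\star/\mathrm{OPT}\to\sqrt2$. ∎

*Proof of Corollary 1.* Suppose index policies had bounded cost along a subsequence. Then $f_1\to0$, and (2) gives $u\ge t_1(1-f_1)$. This contradicts the observation. Hence $\mathrm{OPT}\ge C^\star/2\to\infty$, and the additive term in Theorem 1 is negligible. ∎

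## 5. Concluding Remarks

With unit Poisson demand, one inventory position per supplier is enough to come within a factor $2$ of any policy that uses the whole pipeline. Once the optimal cost is large compared with $nh$, the worst-case factor is $\sqrt2$, the same as in the single-supplier lost-sales system.

Four questions remain open:

- Whether the additive terms can be removed.
- Whether the results extend to batch demand with three or more suppliers, where our proof of Lemma 3 does not apply.
- Whether good levels can be found efficiently when $n$ is large. Formula (2) evaluates any given levels, but Lemma 2 is an existence argument.
- Whether comparable guarantees hold with supplier-specific fixed costs.

## Appendix A. Proof of Lemma 1

Represent each outstanding order by a point, marked with its size, at coordinate $L_0$ minus its remaining delivery time. Points move right at unit speed and exit at $t_n$. Let $\omega(t)$ be the total size of the points in $[0,t)$.

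Then $Y_i=S_0-\omega(t_i)$. Call a state *feasible* if $\omega(t_i)\le u_i$ for all $i$, where $u_0=0$. A request of size $z$ inserts a point at $t_i$ for the largest $i$ with $\omega(t_i)+z>u_i$. A point inserted at $t_n$ exits at once.

Over a fixed time interval, consider the map

$$
(\text{feasible initial state, marked demand epochs})\mapsto(\text{feasible final state, marked exit epochs}).
$$

Outside a null set it is a bijection, with the following inverse. Run time backward, so that points enter at $t_n$ at the exit epochs and move left. When a point of size $z$ reaches $t_i$, remove it and record a demand if the other points satisfy $\omega(t_i)+z>u_i$. Otherwise let it pass.

This rule preserves feasibility and undoes each forward insertion and crossing. Conversely, when it removes a point at $t_i$, feasibility gives $\omega(t_j)+z\le u_j$ for all $j>i$. The forward rule therefore reinserts the point at $t_i$.

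The bijection preserves the number of points and their marks. On each set with a fixed order of events, it acts on each coordinate by a translation or reflection. It therefore preserves the marked Poisson measure. Consequently, the Poisson configuration conditioned on feasibility is stationary, and $\omega(t_1),\dots,\omega(t_n)$ have the joint law of $D(t_1),\dots,D(t_n)$ under $\mathbb Q$.

Two copies driven by the same demand coincide after a demand-free interval of length $L_0$. After time $L_0$, their pipelines are bounded by the demand of the preceding $L_0$ time units. Long-run expected costs from our initial state thus equal the stationary ones.

Each unit ordered from suppliers $0,\dots,i-1$ spends time $t_i-t_{i-1}$ in stage $i$, so Little's law gives the formula for $f_i$. Net inventory $L_n$ time units ahead equals $Y_n$ minus the independent intervening demand. This gives the cost in (2). ∎

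## Appendix B. Proof of Lemma 4

Define

$$
k_t(x)=\mathbb E(\mathbb EW_t-W_t+x)^+,\qquad \Delta(t)=\sup_x\{k_t(x)-K_t(x)\},\qquad \Phi_t(w)=\int_{-\infty}^wH_t .
$$

We are given $\Delta(t_{i-1})\le0$ and must show $\Delta(t_i)\le0$.

**A first crossing.** The evolution equation gives $\sup_w|H_t-H_s|=O(t-s)$. Since the supports are uniformly bounded, also $\sup_x|k_t-k_s|=O(t-s)$. Jensen's inequality in (5) gives $K_t\ge K_s-f_i(t-s)$. Hence, uniformly for $s<t$,

$$
\Delta(t)\le\Delta(s)+O(t-s). \tag{12}
$$

Suppose $\Delta(t_i)>\varepsilon(1+t_i)$ for some $\varepsilon>0$. Let $t$ be the infimum of the times $t'$ in the stage with $\Delta(t')\ge\varepsilon(1+t')$. By (12), $\Delta(t)\ge\varepsilon(1+t)$. Thus $t>t_{i-1}$, and for $s=t-\delta$ with small $\delta>0$,

$$
\Delta(t)-\Delta(s)\ge\varepsilon\delta . \tag{13}
$$

We have $k_t(x)=x^+\le K_t(x)$ for large $|x|$. The supremum $\Delta(t)$ is therefore attained, at a point $x$ with $k_t(x)>x^+$. Put $w=x+\mathbb EW_t$, and let $w^\ast$ be the upper endpoint of $W_t$. Then $w<w^\ast$, and

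$$
k_t(x)=\Phi_t(w)=\mathbb E\Phi_s(w-D(\delta)). \tag{14}
$$

**Movement of the mean.** We have $\Phi_t(w^\ast)=w^\ast-\mathbb EW_t$ and $\Phi_s(w^\ast)\ge\mathbb E(w^\ast-W_s)^+\ge w^\ast-\mathbb EW_s$. Therefore

$$
\mathbb EW_t-\mathbb EW_s\le\Phi_s(w^\ast)-\Phi_t(w^\ast)
=\delta\sum_z\nu_z\int_0^zH_t(w^\ast-a)\,da+O(\delta^2)\le\alpha\delta+O(\delta^2).
$$

The equality conditions on the number of arrivals in time $\delta$. The last inequality uses the first condition in (8) at points increasing to $w^\ast$.

**One step of the recursion.** Fix $w'\in(w,w^\ast)$. For small $\delta$ we have $H_s(w')<1$. On $(-\infty,w']$, the function $H_s$ is then nondecreasing and $\Phi_s(y)=\mathbb E(y-W_s)^+$.

Put $\xi=(\rho-f_i)\delta-\rho D(\delta)$. The bound on the mean and $\alpha+\beta\le\rho-f_i$ give

$$
\mathbb Ek_s(x+\xi)\ge\mathbb E\Phi_s\big(w+\beta\delta-\rho D(\delta)\big)-O(\delta^2).
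$$

Subtract (14) and condition on the number of arrivals. The second condition in (8) yields

$$
\mathbb Ek_s(x+\xi)-k_t(x)\ge\delta\Big[\beta H_s(w)-\sum_z\nu_z\int_z^{\rho z}H_s(w-a)\,da\Big]-O(\delta^2)\ge-O(\delta^2).
$$

Since $f_i=\rho\ell_i$, Proposition 1 gives $K_t(x)\ge\mathbb EK_s(x+\xi)$. Thus

$$
\Delta(t)\le\mathbb E[(k_s-K_s)(x+\xi)]+O(\delta^2)\le\Delta(s)+O(\delta^2),
$$

which contradicts (13). ∎
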